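# Near-Optimal Finite-Time Parameter Estimation in Gossip Networks Using Distributed Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how soon agents running distributed dual averaging over a randomized gossip network learn an unknown state. Shahrampour and Jadbabaie proved that, for large $t$, the belief in the false states is $O(e^{-(D-\epsilon)t})$ outside an event of probability $O(1/(\epsilon^2t))$, where $D$ is an average Kullback–Leibler divergence. We prove that at any time, with probability $1-\delta$, all agents satisfy the Chernoff bound of a fusion center that started $L(\delta)$ slots late. No moment assumption is needed, and the signals may be dependent across agents. The delay $L(\delta)$ is explicit and depends on the network alone, through the spectral gaps that survive the deletion of links of small total probability. On every graph and for every $\delta\le1/16$, it is optimal within a factor $O(\log n)$, where $n$ is the number of agents. It is optimal within a constant factor on tori, and no learning rule can improve its leading term as $\delta\to0$. For small $\epsilon$ and nondegenerate signals, we also determine the failure probability of the original bound up to a factor $1+o(1)$.

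## I. Introduction

In many sensor and social networks, no single agent observes enough to identify the state of the world, although the network as a whole does. A common remedy is to let neighbors average their accumulated log-likelihoods [1], [2]. Shahrampour and Jadbabaie [2] derived this rule from distributed dual averaging [3] and analyzed it under randomized gossip [4]. Their main theorem concerns independent agents whose log-likelihoods have finite variance. It states that, for $t$ large enough, the belief of agent $i$ in the true state $\theta_1$ satisfies

$$1-\mu_{i,t}(\theta_1)\le\mathcal K e^{-(D-\epsilon)t}\quad\text{with probability at least }1-\frac{4C}{\epsilon^2t}.\tag{1}$$

Here $D$ is the average KL divergence to the closest false state, and $\mathcal K,C$ are constants. The network does not appear in (1), since its effect is hidden in the requirement that $t$ be large.

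Finite-time bounds were later obtained by Shahrampour, Rakhlin and Jadbabaie [5] and by Nedić, Olshevsky and Uribe [6], for deterministic networks and log-likelihoods bounded by a constant $B$. Their exponents contain a transient of order $B\log n/\gamma$, where $\gamma$ is a spectral gap. The same form is stated for random networks in [7, Proposition 2], but we show in Section IV-C that it cannot hold under the joint law of signals and links. For gossip, the averaging time of Boyd, Ghosh, Prabhakar and Shah [4] gives a mixing period of order $\log(n/\delta)/\gamma$ at confidence $1-\delta$.

A second line of work is asymptotic. On fixed networks, Lalitha, Javidi and Sarwate [8] proved a large deviation principle. Huang and Wang [9] showed that decentralization costs at most a constant factor in error probability, which they read as a constant delay, and Scala, Carpentiero, Matta and Sayed [10] computed that factor for Gaussian signals. On random networks, Bajović, Xavier, Moura and Sinopoli [11] showed that the minimum cut gives the exponential rate of consensus in probability. This led to bounds on error exponents [12], [13], which are tight in several cases. These exponents do not say when the asymptotic regime begins.

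Our aim is a finite-time form of (1) that is nearly optimal on every gossip network and at every confidence level. Under the assumptions of [2], our main result (Theorem 9) gives, with probability at least $1-\delta$,

$$1-\mu_{i,t}(\theta_1)\le\mathcal K\exp\Big[-D\,(t-L(\delta))_++\sqrt{2\sigma^2tq}+q\Big],\qquad q=\log\frac{2nm}{\delta}.$$

Here $m$ is the number of states, and $\sigma^2=O(B^2/n)$ in the bounded case. A version of the bound holds with no moment or cross-agent independence assumptions. On a cycle, for example, $L(\delta)$ has order $n^3+n\log(1/\delta)$, which is optimal, whereas the spectral gap gives $n^3\log(n/\delta)$. In general the correct delay is not the sum of a spectral gap term and a minimum cut term. It can exceed that sum by a power of $n$.

Two observations drive the analysis. First, a likelihood ratio has mean one, so signals that have not yet been mixed cannot spoil a Chernoff bound. The network then enters through a single random variable, which we call the lag. Second, in each slot either the links that would make a large averaging step are likely to be used, or they can be deleted and the remaining graph still has a spectral gap. The first observation combines Doeblin's decomposition (see [14]) with a convexity bound of the kind used in [12], [13]. We implement the second with the spectral profile of Goel, Montenegro and Tetali [15].

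Section II sets up the model, and Section III treats the fusion center. Section IV contains the bound on the lag, the main theorem, the lower bounds, and the exact asymptotics of the failure probability in (1). Section V records what remains open.

## II. Preliminaries

### A. Agents and Signals

There are $n\ge3$ agents and $m\ge2$ states $\theta_1,\dots,\theta_m$, of which $\theta_1$ is true. Agent $k$ has a strictly positive prior $\mu_{k,0}$ and strictly positive probability densities $\ell_k(\cdot|\theta_j)$. In slot $t$ it observes a signal $s_k^t$ with density $\ell_k(\cdot|\theta_1)$. The profiles $(s_1^t,\dots,s_n^t)$ are i.i.d. over time. For $j\ge2$, define $g_j^t\in\mathbb R^n$ by

$$g_j^t(k)=\log\frac{\ell_k(s_k^t|\theta_j)}{\ell_k(s_k^t|\theta_1)},$$

and write $g_j$ for a generic copy. Then $\mathbb Ee^{g_j(k)}=1$.

Let $\mathbf e_k$ be the $k$-th unit vector, let $u=\mathbf 1/n$, and let $\|\cdot\|$ be the Euclidean norm. The average KL divergence is $D(\theta_j)=-\mathbb E\langle u,g_j\rangle\in[0,\infty]$. We order the states so that $D:=D(\theta_2)\le\dots\le D(\theta_m)$, and assume

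**A1.** The true state is globally identifiable, that is, $D>0$.

The remaining signal assumptions of [2] imply the next condition, which we use *only where it is stated*.

**A2.** The agents' signals are independent, and $\mathbb Eg_j(k)^2<\infty$ for all $j,k$.

### B. Gossip Model and Network Parameters

In each slot a uniformly chosen agent $k$ calls an agent $l\neq k$ with probability $P_{kl}$. The link $e=\{k,l\}$ is therefore active with probability $p_e=(P_{kl}+P_{lk})/n$, in which case the communication matrix $W(t)$ equals

$$W_e=I-\tfrac12(\mathbf e_k-\mathbf e_l)(\mathbf e_k-\mathbf e_l)^\top .$$

The matrices $W(t)$ are i.i.d. and independent of the signals. Throughout, we assume

**A3.** The links with $p_e>0$ form a connected graph.

For a set $F$ of links, let $p(F)=\sum_{e\in F}p_e$. Let $\kappa>0$ be the minimum of $p(F)$ over all cuts, and put $J=-\log(1-\kappa)$. The $n$ single-agent cuts have total weight $2$, so $\kappa\le2/n\le2/3$.

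For $f\in\mathbb R^n$ write $\operatorname{Var}(f)=\|f-\langle u,f\rangle\mathbf 1\|^2$ and

$$\mathcal E_F(f)=\sum_{e=\{k,l\}\notin F}p_e\,\frac{(f_k-f_l)^2}{2}.\tag{2}$$

Let $\gamma(F)$ be the minimum of $\mathcal E_F(f)/\operatorname{Var}(f)$ over nonconstant $f$. Then $\gamma:=\gamma(\emptyset)$ is the spectral gap of $\mathbb EW(t)$.

**Definition 1.** For $0<\rho\le\kappa$, the *robust gap* is $\gamma_\rho=\min_{p(F)<\rho}\gamma(F)$. The *robust profile* $\gamma_\rho(N)$ is the infimum of $\mathcal E_F(f)/\operatorname{Var}(f)$ over all $F$ with $p(F)<\rho$ and all nonconstant $f\ge0$ with at most $N$ nonzero entries. We set

$$\tau(\rho)=\sum_{h=0}^{\lceil\log_2n\rceil}\frac1{\gamma_\rho(2^{h+3})}.$$

A set with $p(F)<\kappa$ does not disconnect the graph. Hence $\gamma_\rho(N)\ge\gamma_\rho>0$, and

$$\tau(\rho)\le(\log_2n+2)/\gamma_\rho.\tag{3}$$

### C. Algorithm and Problem Formulation

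We analyze the algorithm of [2] without modification. It starts from $z_{i,0}=0$ and sets

$$z_{i,t+1}(\theta)=\sum_kW_{ik}(t)z_{k,t}(\theta)+\log\ell_i(s_i^t|\theta),\qquad\mu_{i,t}(\theta)\propto\mu_{i,0}(\theta)e^{z_{i,t}(\theta)}.$$

Let $X_{i,t}(\theta_j)=z_{i,t}(\theta_j)-z_{i,t}(\theta_1)$ and $w_{ij}=\mu_{i,0}(\theta_j)/\mu_{i,0}(\theta_1)$. Then

$$1-\mu_{i,t}(\theta_1)=\frac{Z_{i,t}}{1+Z_{i,t}}\le Z_{i,t},\qquad Z_{i,t}=\sum_{j\ge2}w_{ij}e^{X_{i,t}(\theta_j)}.\tag{4}$$

We put $\mathcal K_i=\sum_{j\ge2}w_{ij}$, which is at most the constant $\mathcal K$ of [2].

Unrolling the recursion gives $X_{i,t}(\theta_j)=\sum_{r<t}[W(t-1)\cdots W(t-r)g_j^{t-1-r}]_i$. Our statements concern the law at a given time $t$, so we may reverse the order of the slots. From now on,

$$X_{i,t}(\theta_j)=\sum_{r=0}^{t-1}\langle x_r,g_j^r\rangle,\qquad x_r=\Phi_r^\top\mathbf e_i,\qquad\Phi_r=W_1\cdots W_r,\tag{5}$$

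where $\Phi_0=I$ and $W=(W_1,W_2,\dots)$ is an i.i.d. gossip sequence. The probability vector $x_r$ lists the weights that agent $i$ gives to signals of age $r$.

**Definition 2.** Let $a_r=n\min_{i,k}[\Phi_r]_{ik}\in[0,1]$. The *lag* of the network is

$$\Delta=\sum_{r\ge0}(1-a_r).$$

Thus $a_r$ is the fraction of the weight at age $r$ that is spread evenly, and $\Delta$ counts the slots lost to uneven weights.

## III. Centralized Estimation via Chernoff's Bound

Our benchmark is a fusion center that runs dual averaging on the average of the agents' log-likelihoods. This corresponds to $x_r=u$ in (5). Define

$$\Lambda_j(y)=\log\mathbb Ee^{\langle y,g_j\rangle},\qquad\psi_j(\lambda)=-\Lambda_j(\lambda u),\qquad D_\lambda=\min_{j\ge2}\frac{\psi_j(\lambda)}\lambda .$$

By Markov's inequality, with probability at least $1-\delta$, all log-ratios of the fusion center are at most $-D_\lambda t+\lambda^{-1}\log(m/\delta)$. The following standard facts relate $D_\lambda$ to $D$.

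**Proposition 3.** *Let $0<\lambda\le1$. Then $\Lambda_j(\lambda x)\le0$ for every probability vector $x$. As $\lambda\downarrow0$, we have $\psi_j(\lambda)\to0$ and $\psi_j(\lambda)/\lambda\uparrow D(\theta_j)$. In particular, $0\le D_\lambda\uparrow D$. Under A2,*

$$D_\lambda\ge D-\frac{\lambda\sigma^2}2,\qquad\sigma^2:=\max_{j\ge2}\frac1{n^2}\sum_{k=1}^n\mathbb E\big[g_j(k)^2-2g_j(k)\big].\tag{6}$$

*Proof.* By Hölder's inequality $\Lambda_j$ is convex. It vanishes at $0,\mathbf e_1,\dots,\mathbf e_n$, so it is nonpositive on their convex hull. Since $\psi_j$ is concave and $\psi_j(0)=0$, the ratio $\psi_j(\lambda)/\lambda$ is monotone.

Let $Y=\langle u,g_j\rangle$. As $\lambda\downarrow0$, dominated convergence gives $\mathbb Ee^{\lambda Y}\to1$. Also, $(1-e^{\lambda Y})/\lambda$ increases to $-Y$ from the integrable variable $1-e^Y$. Hence $(1-\mathbb Ee^{\lambda Y})/\lambda\to D(\theta_j)$, and $\psi_j(\lambda)/\lambda$ has the same limit.

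For $a\in[0,1]$ and real $y$,

$$e^{ay}\le1+ay+a^2\big(y^2/2+e^y-1-y\big).$$

This follows from Taylor's formula when $y\le0$ and from the power series when $y\ge0$. Since $\mathbb Ee^{g_j(k)}=1$, we get

$$\log\mathbb Ee^{ag_j(k)}\le a\,\mathbb Eg_j(k)+\frac{a^2}2\,\mathbb E\big[g_j(k)^2-2g_j(k)\big].$$

Under A2, summing over $k$ with $a=\lambda/n$ gives (6). ∎

## IV. Distributed Learning in Finite Time

We first compare each agent with the fusion center. For $\lambda>0$ such that $\max_k\Lambda_j(\lambda\mathbf e_k)$ is finite, put

$$\chi_j(\lambda)=\psi_j(\lambda)+\max_k\Lambda_j(\lambda\mathbf e_k).$$

Convexity gives $\chi_j(\lambda)\ge0$, and Proposition 3 gives $\chi_j(\lambda)\le\psi_j(\lambda)$ for $\lambda\le1$.

**Lemma 4.** *For every such $\lambda$ and all $i,t$,*

$$\log\mathbb E\big[e^{\lambda X_{i,t}(\theta_j)}\,\big|\,W\big]=\sum_{r<t}\Lambda_j(\lambda x_r)\le-t\psi_j(\lambda)+\chi_j(\lambda)\min\{t,\Delta\}.$$

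*If $\lambda\le1$, the right side is at most $-\lambda D_\lambda(t-\Delta)_+$.*

*Proof.* The equality follows from (5) and independence over time. Every entry of $x_r$ is at least $a_r/n$, so $x_r=a_ru+(1-a_r)y$ for some probability vector $y$. By convexity,

$$\Lambda_j(\lambda x_r)\le-a_r\psi_j(\lambda)+(1-a_r)\max_k\Lambda_j(\lambda\mathbf e_k)=-\psi_j(\lambda)+(1-a_r)\chi_j(\lambda).$$

Sum over $r<t$. For the last claim, use $\chi_j(\lambda)\le\psi_j(\lambda)$ and $\psi_j(\lambda)\ge\lambda D_\lambda$. ∎

It remains to control $\Delta$, which does not involve the signals.

### A. Lag Analysis

The next lemma is the truncation argument of [15], applied after deleting links.

**Lemma 5.** *Let $x$ be a probability vector with $U=\|x-u\|^2>2^{-h-1}$. If $p(F)<\rho$, then $\mathcal E_F(x)\ge\frac12\gamma_\rho(2^{h+3})\,U$.*

*Proof.* Let $f_k=(x_k-U/4)_+$. The vector $f$ has at most $4/U<2^{h+3}$ nonzero entries, and $\mathcal E_F(x)\ge\mathcal E_F(f)$. Since $f_k^2\ge x_k^2-Ux_k/2$ and $0\le\sum_kf_k\le1$,

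$$\operatorname{Var}(f)\ge\|x\|^2-U/2-1/n=U/2 .$$

Now apply Definition 1. ∎

For the rest of this subsection, fix $0<\rho\le\kappa$ and $0<\eta<1$, and set

$$\beta=\beta(\rho,\eta)=-\log\big(1-(1-\eta)\rho\big).$$

**Lemma 6.** *For any agent $i$, the time $S=\min\{r:\|x_r-u\|^2\le1/(2n)\}$ satisfies $\mathbb Ee^{\beta S}\le\eta^{-4\rho\tau(\rho)}$.*

*Proof.* Let $U_r=\|x_r-u\|^2\le1$. For $r<S$, let $h(r)$ be the integer $h$ with $2^{-h-1}<U_r\le2^{-h}$. Then $0\le h(r)\le\lceil\log_2n\rceil$. If $W_{r+1}=W_e$ with $e=\{k,l\}$, then

$$U_{r+1}=(1-\xi_e)U_r,\qquad\xi_e=\frac{(x_r(k)-x_r(l))^2}{2U_r}\in[0,1].$$

Put $M=\log(1/\eta)$ and $\nu_h=2M\rho/\gamma_\rho(2^{h+3})$. We claim that, with $h=h(r)$,

$$\sum_ep_e\big(1-\exp(-\nu_h\xi_e)\big)\ge(1-\eta)\rho.\tag{7}$$

Let $F=\{e:\nu_h\xi_e\ge M\}$. If $p(F)\ge\rho$, the links in $F$ already contribute $(1-\eta)\rho$. If $p(F)<\rho$, we use the inequality $1-e^{-y}\ge(1-\eta)y/M$ on $[0,M]$. By Lemma 5, the links outside $F$ then contribute at least

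$$\frac{(1-\eta)\nu_h}{M}\cdot\frac{\mathcal E_F(x_r)}{U_r}\ge(1-\eta)\rho .$$

This proves (7).

Write $\xi(r)=1-U_{r+1}/U_r$. By (7), the process

$$\exp\sum_{r<\min\{t,S\}}\big(\beta-\nu_{h(r)}\xi(r)\big),\qquad t=0,1,\dots,$$

is a supermartingale with initial value $1$.

Since $U_r$ is nonincreasing, the times $r<\min\{t,S\}$ with a given value of $h(r)$ form an interval $[r_0,r_1]$, if there are any. On this interval,

$$\sum_{r=r_0}^{r_1}\xi(r)\le\log\frac{U_{r_0}}{U_{r_1}}+1\le\log2+1<2 .$$

Hence $\mathbb Ee^{\beta\min\{t,S\}}\le\exp(2\sum_h\nu_h)=\exp(4M\rho\tau(\rho))$. Let $t\to\infty$. ∎

**Theorem 7.** *For every $y\ge0$,*

$$\mathbb P(\Delta>y)\le4n^4\,\eta^{-16\rho\tau(\rho)}\,e^{-\beta y}.\tag{8}$$

*In particular, $\mathbb Ee^{b\Delta}<\infty$ for every $b<J$.*

*Proof.* We first bound $T=\min\{r:a_r\ge1/2\}$. Fix $t,i,k$, and let $S$ be the time of Lemma 6 for agent $i$. Let $S'$ be the corresponding time for agent $k$ and the sequence $W_t,W_{t-1},\dots,W_1$, continued by independent copies. Denote the vectors of this second process by $x'_r$. For $0\le r\le t$,

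$$[\Phi_t]_{ik}-1/n=\langle x_r-u,\;x'_{t-r}-u\rangle .$$

If $S+S'\le t$, take $r=S$. Both vectors on the right then have squared norm at most $1/(2n)$, so $[\Phi_t]_{ik}\ge1/(2n)$.

The event $\{S=r\}$ depends on $W_1,\dots,W_r$, while $\{S'\le t-r\}$ depends on $W_{r+1},\dots,W_t$. Thus $\mathbb P(S+S'\le t)$ is the same as if $S$ and $S'$ were independent. Lemma 6, Markov's inequality and a union bound over $(i,k)$ give

$$\mathbb P(T\ge t+1)\le Ae^{-\beta(t+1)},\qquad A=n^2\eta^{-8\rho\tau(\rho)}.$$

As $T$ is integer valued, it is stochastically dominated by $(\log A+\zeta)/\beta$, where $\zeta$ is exponential with mean one.

Next we restart the product each time its smallest entry reaches $1/(2n)$. This cuts the sequence $W$ into blocks whose lengths $T_0,T_1,\dots$ are i.i.d. copies of $T$. The product over a block has the form $\frac12\Pi+\frac12\Psi$, where $\Pi=\mathbf 1u^\top$ and $\Psi$ is doubly stochastic. Multiplying $\Pi$ on either side by a doubly stochastic matrix leaves it unchanged. Therefore $1-a_r\le2^{-l}$ whenever $r\ge T_0+\dots+T_{l-1}$, and so $\Delta\le\sum_{l\ge0}2^{-l}T_l$.

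It follows that $\beta\Delta$ is stochastically dominated by $2\log A+\sum_{l\ge0}2^{-l}\zeta_l$, where the $\zeta_l$ are independent copies of $\zeta$. Conditioning on $\zeta_1,\zeta_2,\dots$ gives

$$\mathbb P(\Delta>y)\le A^2e^{-\beta y}\prod_{l\ge1}(1-2^{-l})^{-1}\le4A^2e^{-\beta y},$$

which is (8). The last claim holds because $\beta(\kappa,\eta)\to J$ as $\eta\to0$. ∎

### B. Learning Rate Analysis

We now turn the tail bound into a deterministic delay.

**Definition 8.** For $0<\delta<1$, the *delay* of the network at level $\delta$ is

$$L(\delta)=\inf_{0<\rho\le\kappa,\ 0<\eta<1}\frac{16\rho\tau(\rho)\log(1/\eta)+\log(8n^4/\delta)}{\beta(\rho,\eta)}.$$

By (8) and right continuity, $\mathbb P(\Delta>L(\delta))\le\delta/2$. Taking $\eta=1/2$, for which $\beta\ge\rho/2$, gives

$$L(\delta)\le\inf_{0<\rho\le\kappa}\Big[23\,\tau(\rho)+\frac2\rho\log\frac{8n^4}\delta\Big].\tag{9}$$

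**Theorem 9.** *Assume A1 and A3. Let $t\ge1$, $0<\delta<1$ and $q=\log(2nm/\delta)$.*

*(a) For each $\lambda\in(0,1]$, with probability at least $1-\delta$, every agent $i$ satisfies*

$$1-\mu_{i,t}(\theta_1)\le\mathcal K_i\exp\Big[-D_\lambda\,(t-L(\delta))_++\frac q\lambda\Big].\tag{10}$$

*(b) Under A2, with probability at least $1-\delta$, every agent $i$ satisfies*

$$1-\mu_{i,t}(\theta_1)\le\mathcal K_i\exp\Big[-D\,(t-L(\delta))_++\sqrt{2\sigma^2tq}+q\Big].$$

*(c) Under A2, for all $\epsilon>0$ and $0<\rho\le\kappa$, the probability that $1-\mu_{i,t}(\theta_1)>\mathcal K_ie^{-(D-\epsilon)t}$ for some $i$ is at most*

$$nm\exp\Big[-\frac t4\min\Big\{\epsilon,\frac{\epsilon^2}{\sigma^2}\Big\}\Big]+4n^4\exp\Big[-\frac\rho2\Big(\frac{\epsilon t}{4D}-23\tau(\rho)\Big)\Big].$$

*Proof.* (a) Condition on a sequence $W$ with $\Delta\le L(\delta)$. By Lemma 4 and Markov's inequality, the event

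$$X_{i,t}(\theta_j)>-D_\lambda(t-L(\delta))_++q/\lambda$$

has conditional probability at most $e^{-q}=\delta/(2nm)$. Take a union bound over $i$ and $j$, add $\mathbb P(\Delta>L(\delta))\le\delta/2$, and apply (4).

(b) Insert (6) into (10) with $\lambda=\min\{1,\sqrt{2q/(\sigma^2t)}\}$. For this choice, $\lambda\sigma^2t/2+q/\lambda\le\sqrt{2\sigma^2tq}+q$.

(c) Take $\lambda=\min\{1,\epsilon/\sigma^2\}$, so that $D_\lambda\ge D-\epsilon/2$ by (6). If $\Delta\le\epsilon t/(4D)$, then

$$D_\lambda(t-\Delta)_+\ge D_\lambda t-D\Delta\ge(D-3\epsilon/4)t .$$

By Lemma 4, each event $X_{i,t}(\theta_j)>-(D-\epsilon)t$ then has conditional probability at most $e^{-\lambda\epsilon t/4}$. This gives the first term. The second term bounds $\mathbb P(\Delta>\epsilon t/(4D))$, by (8) with $\eta=1/2$. ∎

Part (c) replaces the polynomial failure probability in (1) by an exponential one that is valid at all times. Part (a), with $\delta=e^{-ct}$ and $\lambda,c$ small, shows that every rate below $D$ is achieved with exponentially small failure probability even when A2 fails.

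The proofs above apply unchanged to i.i.d. symmetric stochastic matrices with finitely many values $W_e$, for any $\rho\le1$ with $\tau(\rho)<\infty$. One only replaces $(f_k-f_l)^2/2$ by

$$\|f\|^2-\|W_ef\|^2=\sum_{k<l}[W_e^2]_{kl}(f_k-f_l)^2 .$$

For a fixed matrix, taking $\rho=1$ and $\eta\to0$ gives $L(\delta)\le16\tau(1)$. The transient is then $O(D\log n/\gamma)$, in place of $O(B\log n/\gamma)$ in [5], [6]. This gains a factor of order $n$ when only one agent is informative.

### C. Optimality Analysis

Define

$$\underline L(\delta)=\inf_{0<\rho\le\kappa}\Big[\frac1{\gamma_\rho}+\frac{\log(1/\delta)}\rho\Big].$$

By (3) and (9), on every network,

$$L(\delta)\le23(\log_2n+2)\,\underline L(\delta)\qquad\text{for }\delta\le1/16.\tag{11}$$

We now show that a delay of order $\underline L(\delta)$ does occur.

**Theorem 10.** *Fix a network satisfying A3, a level $\delta\le1/16$, and an integer $1\le t\le\underline L(\delta)/10$. For every $D>0$ there are an agent $i$ and a two-state Gaussian model, satisfying A1 and A2 with uniform priors and $D(\theta_2)=D$, such that*

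$$\mathbb P\Big(1-\mu_{i,t}(\theta_1)\ge\tfrac12e^{-Dt/2}\Big)>\delta.\tag{12}$$

*Consequently, suppose that (10) holds for some $\lambda$ and all signal models, with $L(\delta)$ replaced by $L'\ge0$ and $q/\lambda$ replaced by any quantity independent of the likelihoods. Then $L'\ge\frac14\lfloor\underline L(\delta)/10\rfloor$.*

*Proof.* Put $\rho=\log(1/\delta)/(4t)$. We first find a set $F$ with

$$p(F)\le\min\{\rho,2/3\},\qquad\gamma(F)\le1/(6t).$$

If $\rho>\kappa$, take a minimum cut, for which $\gamma(F)=0$. Otherwise $10t\le\underline L(\delta)\le1/\gamma_\rho+4t$, and we take a set attaining $\gamma_\rho$.

Let $\mathcal B$ be the event that $W_1,\dots,W_t$ use no link of $F$. Since $1-y\ge e^{-1.7y}$ on $[0,2/3]$,

$$\mathbb P(\mathcal B)>e^{-2\rho t}=\sqrt\delta\ge4\delta .$$

Given $\mathcal B$, these matrices are i.i.d. Their mean $\bar W$ satisfies $f^\top(I-\bar W)f=\mathcal E_F(f)/(1-p(F))$. It therefore has a unit eigenvector $f\perp\mathbf 1$ with eigenvalue at least $1-3\gamma(F)\ge1-1/(2t)$. By Bernoulli's inequality, the doubly stochastic matrix $\bar\Phi=\frac1t\sum_{r<t}\bar W^r$ satisfies $f^\top\bar\Phi f\ge3/4$.

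On the other hand, let $a=n\min_{i,k}\bar\Phi_{ik}$. Then $\bar\Phi=a\Pi+(1-a)\Psi$ with $\Psi$ doubly stochastic, so $f^\top\bar\Phi f\le1-a$. Hence some pair $(i,k)$ has $\bar\Phi_{ik}\le1/(4n)$. Markov's inequality yields

$$\mathbb P\Big(\sum_{r<t}[\Phi_r]_{ik}\le\frac t{2n}\;\Big|\;\mathcal B\Big)\ge\frac12.\tag{13}$$

Let agent $k$ observe $\mathcal N(0,1)$ under $\theta_1$ and $\mathcal N(\sqrt{2nD},1)$ under $\theta_2$. Let the other agents observe independent noise with the same law under both states. Given $W$, the variable $X_{i,t}(\theta_2)$ is Gaussian, possibly degenerate, with mean $-nD\sum_{r<t}[\Phi_r]_{ik}$. On the event in (13), it is at least $-Dt/2$ with conditional probability at least $1/2$. Thus

$$\mathbb P\big(X_{i,t}(\theta_2)\ge-Dt/2\big)\ge\mathbb P(\mathcal B)/4>\delta,$$

and (4) gives (12).

For the last claim, take $t=\lfloor\underline L(\delta)/10\rfloor$, which we may assume positive. In our model $D_\lambda=(1-\lambda/n)D\ge2D/3$. The event in (12) must intersect the event on which the modified bound holds. Letting $D\to\infty$ gives $\frac23(t-L')\le t/2$, that is, $L'\ge t/4$. ∎

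By (11), the delay in Theorem 9 is optimal within a factor $O(\log n)$ on every network. The following cases describe it more precisely.

*High confidence.* Since $\sup_{\rho,\eta}\beta=J$, we have $L(\delta)\sim\log(1/\delta)/J$ as $\delta\to0$. The constant $J$ is the consensus rate of [11], and no rule that communicates over the active links can improve it. To see this, take two states and place the only informative agent across a minimum cut from agent $i$. If $t\le\log(1/(3\delta))/J$, the cut is silent with probability at least $3\delta$. On that event, the belief of $i$ has the same law under both states. Under one of them, agent $i$ therefore gives the truth a belief of at most $1/2$ with probability greater than $\delta$.

The same example applies to [7, Proposition 2], which asserts

$$\log(1-\mu_{i,t}(\theta_1))\le-Dt+\sqrt{2B^2t\log(m/\delta)}+O(1)$$

with probability $1-\delta$, where the $O(1)$ term does not depend on $t$ or $\delta$. Take a path of four agents with bounded log-likelihoods, only the first being informative. Make the middle link so rare that $2B^2J<D^2$, and let $\delta=e^{-Jt}/2$. The asserted bound tends to $-\infty$, yet with probability at least $2\delta$ the last agent still holds its prior. The proof in [7] applies McDiarmid's inequality conditionally on the matrices but centers at the unconditional mean.

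*Well-connected networks.* Since $\mathcal E_F(f)\ge(\gamma-p(F))\operatorname{Var}(f)$, we have $\gamma\le\kappa$ and $\gamma_{\gamma/2}\ge\gamma/2$. Thus (9) always gives $L(\delta)=O(\log(n/\delta)/\gamma)$, so the delay never exceeds the order obtained from [4]. Also, $\underline L(\delta)\ge\frac n2\log(1/\delta)$. For uniform gossip on complete graphs and regular expanders, $\gamma$ has order $1/n$. There $L(\delta)$ and $\underline L(\delta)$ both have order $n\log(1/\delta)$ when $\delta\le1/n$.

*Tori.* For uniform gossip on the $d$-dimensional torus, take $\rho=p_e=1/(dn)$, so that no link may be deleted. The edge-isoperimetric inequality [16] says that a set of $N\le n/2$ vertices has $\Omega_d(N^{1-1/d})$ boundary edges. Cheeger's inequality then gives $\gamma_\rho(N)=\Omega_d(n^{-1}\min\{N,n\}^{-2/d})$, and hence $\tau(\rho)=O_d(n^{1+2/d})$. Since $\gamma=O_d(n^{-1-2/d})$, both $L(\delta)$ and $\underline L(\delta)$ have order

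$$n^{1+2/d}+n\log(1/\delta)\qquad\text{for all }\delta\le1/16 .$$

*A network where the robust gap is needed.* On a cycle, let each agent call a uniformly random other agent with probability $n^{-3/2}$, and a random cycle neighbor otherwise. Then $\gamma\ge n^{-5/2}$ and $\kappa\ge1/n$. At $\log(1/\delta)=n^{3/2}$ we have

$$1/\gamma+\log(1/\delta)/\kappa=O(n^{5/2}).$$

However, the chords have total probability below $n^{-3/2}$, and deleting them leaves a gap of $O(n^{-3})$. Considering $\rho\ge n^{-3/2}$ and $\rho<n^{-3/2}$ separately gives $\underline L(\delta)=\Omega(n^3)$.

### D. Failure Probability Analysis

The exponential moments of the lag also let us evaluate the failure probability in (1) exactly. We follow the tilting method of Bahadur and Rao [17]. A random variable is *nonlattice* if its characteristic function has modulus less than one away from the origin.

We use one approximation result, due to Graham and Vaaler [18]. For $\lambda>0$, the function $H(y)=e^{-\lambda y}\mathbf 1_{\{y>0\}}$ admits bounds $H_-\le H\le H_+$ with $\int(H_+-H_-)$ arbitrarily small, where $H_\pm$ are continuous and integrable and have compactly supported Fourier transforms.

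**Lemma 11.** *Fix an agent $i$ and a false state, whose index we omit. Suppose that $\langle u,g\rangle$ is nonlattice. Let $\lambda>0$ satisfy $\chi(\lambda)<J$, and suppose that $\max_k\Lambda(\lambda'\mathbf e_k)<\infty$ for some $\lambda'>\lambda$. Put*

$$\mathcal I=\psi(\lambda)-\lambda\psi'(\lambda),\qquad v=-\psi''(\lambda),\qquad R_i=\mathbb E\exp\sum_{r\ge0}\big[\Lambda(\lambda x_r)+\psi(\lambda)\big].$$

*Then $0<R_i<\infty$, and for every real sequence $c_t$ with finite limit $c$,*

$$\mathbb P\big(X_{i,t}>-\psi'(\lambda)t+c_t\big)=(1+o(1))\,\frac{R_i\,e^{-\lambda c}}{\lambda\sqrt{2\pi vt}}\,e^{-\mathcal It}.$$

*Proof.* The function $\Lambda$ is finite on the convex hull of $0,\lambda'\mathbf e_1,\dots,\lambda'\mathbf e_n$. It is therefore smooth near the interior point $\lambda u$, and $v>0$ by the nonlattice assumption. Condition on $W$ with $\Delta<\infty$. Since $\|x_r-u\|\le2(1-a_r)$ is summable,

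$$M_t:=\exp\sum_{r<t}\big[\Lambda(\lambda x_r)+\psi(\lambda)\big]$$

converges to a positive limit. By Lemma 4, $M_t\le e^{\chi(\lambda)\Delta}$. Theorem 7 now gives $0<R_i<\infty$.

For a probability vector $x$, let $Q_x$ be the law of $\langle x,g\rangle+\psi'(\lambda)$ when the law of $g$ is tilted by the density $e^{\lambda\langle x,g\rangle-\Lambda(\lambda x)}$. Let $Y_t+c_t$ be a sum of independent variables with laws $Q_{x_0},\dots,Q_{x_{t-1}}$, and write $\mathbb E_Q$ for expectation over them. A change of measure gives

$$\mathbb P\big(X_{i,t}>-\psi'(\lambda)t+c_t\,\big|\,W\big)=M_t\,e^{-\mathcal It-\lambda c_t}\,\mathbb E_QH(Y_t).\tag{14}$$

Each $Q_x$ has moments of all orders. As $x\to u$, its mean is $O(\|x-u\|)$, its variance tends to $v$, and its fourth moment stays bounded. By Lyapunov's central limit theorem, the characteristic function $\phi_t$ of $Y_t$ satisfies $\phi_t(\omega/\sqrt t)\to e^{-v\omega^2/2}$.

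The characteristic function $\varphi_x(\omega)$ of $Q_x$ is jointly continuous in $(x,\omega)$, because $e^{\lambda\langle x,g\rangle}\le\sum_ke^{\lambda g(k)}$. Moreover, $|\varphi_u(\omega)|<1$ for $\omega\ne0$. Hence for each $\omega_0$ there are deterministic constants $b,b'>0$ such that

$$|\varphi_x(\omega)|\le e^{-b\omega^2}\qquad\text{for }|\omega|\le\omega_0,\ \|x-u\|\le b'.$$

This follows from Taylor's formula near $\omega=0$ and from compactness elsewhere. At most $2\Delta/b'$ of the vectors $x_r$ lie outside this neighborhood of $u$, so

$$|\phi_t(\omega)|\le\exp\big[-b\omega^2(t-2\Delta/b')_+\big]\qquad\text{for }|\omega|\le\omega_0.\tag{15}$$

Let $G$ be continuous and integrable, with Fourier transform $\hat G$ supported in $[-\omega_0,\omega_0]$. Fourier inversion, (15) and dominated convergence give

$$\sqrt t\,\mathbb E_QG(Y_t)=\frac1{2\pi}\int\hat G(\omega/\sqrt t)\,\phi_t(\omega/\sqrt t)\,d\omega\longrightarrow\frac{\int G}{\sqrt{2\pi v}}.$$

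By (15), the modulus of the left side is also at most

$$C_G\sqrt{\frac t{1+(t-2\Delta/b')_+}}\le C_G\sqrt{1+2\Delta/b'},$$

where $C_G$ is deterministic.

Applying these facts to $H_\pm$ shows that $\sqrt t\,\mathbb E_QH(Y_t)$ tends to $1/(\lambda\sqrt{2\pi v})$ and is bounded by a constant times $\sqrt{1+\Delta}$. Since $\chi(\lambda)<J$, Theorem 7 shows that $e^{\chi(\lambda)\Delta}\sqrt{1+\Delta}$ is integrable. We may therefore take expectations in (14) and pass to the limit. ∎

**Theorem 12.** *Assume A1 and A3. Suppose that $D<\infty$, that $D<D(\theta_j)$ for $j\ge3$, and that $\langle u,g_2\rangle$ is nonlattice. There is $\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0)$, every agent $i$ and every constant $\mathcal K>0$, as $t\to\infty$,*

$$\mathbb P\Big(1-\mu_{i,t}(\theta_1)>\mathcal Ke^{-(D-\epsilon)t}\Big)=(1+o(1))\,\frac{R_i\,(w_{i2}/\mathcal K)^\lambda}{\lambda\sqrt{2\pi vt}}\,e^{-\mathcal It}.$$

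*Here $\lambda\in(0,1)$ solves $\psi_2'(\lambda)=D-\epsilon$, and $\mathcal I,v,R_i$ are those of Lemma 11 for the state $\theta_2$.*

*Proof.* The function $\psi_2$ is smooth and strictly concave on $(0,1)$, with $\psi_2'(0+)=D$. For small $\epsilon<D$, the solution $\lambda$ thus exists, is unique, and tends to $0$ with $\epsilon$. Both $\chi_2(\lambda)$ and $\mathcal I$ are at most $\psi_2(\lambda)$, which tends to $0$. In particular, Lemma 11 applies with $\lambda'=1$.

If $m\ge3$, fix $D'$ with $D<D'<D(\theta_3)$. By Proposition 3, there is $\lambda_0\in(0,1)$ with $\lambda_0D'<\psi_j(\lambda_0)<J$ for all $j\ge3$. Lemma 4 and Theorem 7 give

$$\mathbb P\big(X_{i,t}(\theta_j)>-D't\big)\le e^{-(\psi_j(\lambda_0)-\lambda_0D')t}\,\mathbb Ee^{\psi_j(\lambda_0)\Delta}=O(e^{-c_0t}),$$

where $c_0>0$ does not depend on $\epsilon$. Choose $\epsilon_0$ small enough that also $\mathcal I<c_0$, so that these events are negligible. Outside them, the states $j\ge3$ contribute at most $\mathcal K_ie^{-D't}$ to $Z_{i,t}$.

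By (4), for large $t$ the event in the theorem has the form $Z_{i,t}>(1+o(1))\mathcal Ke^{-(D-\epsilon)t}$, with a deterministic $o(1)$. Up to the negligible events, it therefore lies between two events of the form $\{X_{i,t}(\theta_2)>-(D-\epsilon)t+c_t\}$ with $c_t\to\log(\mathcal K/w_{i2})$. Lemma 11 gives the same asymptotics for both. ∎

The fusion center, for which $x_r=u$, obeys the same formula with $R_i=1$. In this regime, gossip changes the failure probability asymptotically by exactly the factor $R_i$.

## V. Conclusion

We showed that gossip dual averaging satisfies the Chernoff bound of a fusion center, up to an explicit delay that depends only on the network and the confidence level. The result needs neither finite variance nor independence across agents. In the worst case over signal models, the delay is optimal within a factor $O(\log n)$ on every graph and within a constant factor on tori, and its leading term as $\delta\to0$ is optimal among all learning rules. We also found the exact asymptotics of the failure probability in (1) for small $\epsilon$. We have not closed the logarithmic gap on general graphs, and our exact asymptotics do not cover the regime $\chi(\lambda)\ge J$, where long silences on a cut can dominate.
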